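\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ES}{ES_{n,\alpha}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Confidence Intervals for Conditional Expected Shortfall without a Volatility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the conditional Expected Shortfall (ES) can be bounded when volatility is an arbitrary function of past returns. Returns are stationary and ergodic, and the standardized innovations are i.i.d.\ with a law from a known, weakly closed class with bounded fourth moment. We construct confidence bounds whose average coverage is guaranteed at every sample size. For continuous innovation laws and all but countably many confidence levels, their ratios to the true ES converge to constants that no valid bound beats with probability tending to one. The constants do not depend on the volatility dynamics. They are determined by the ways of writing the innovation law as a scale mixture of a law in the class. Valid intervals can shrink to a point at all confidence levels if and only if there is no nontrivial mixture of this kind. If the mean absolute innovation is known, an explicit valid interval has relative length of order $n^{-1/4}$ whenever a regular parametric working model is correct. For smooth innovation densities this rate cannot be improved, even if the density is known.
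\end{abstract}

\section{Introduction}

A reported Expected Shortfall (ES) can be wrong because the parameters of the volatility model are estimated, or because the model itself is wrong. The first source of error is well understood. \citet{gao2008} and \citet{francq2015} derive the limit law of two-step estimators of conditional risk measures. \citet{beutner2024} validate a fixed-design residual bootstrap for the Value-at-Risk, and \citet{heinemann2018} do so for the ES. The resulting intervals have length of order $n^{-1/2}$, and they presuppose that the volatility function belongs to a known parametric family. \citet{beutner2024} stress this point and suggest a specification test.

The second source of error is usually assessed by comparing a chosen set of competing models \citep{kerkhof2010,barrieu2015,danielsson2016}. Nonparametric estimators replace the parametric family by smoothness conditions on a volatility function of a few arguments \citep{martins2018,deng2026}. Backtests, such as that of \citet{wang2026}, can reject a forecast, but passing one does not bound the forecast's error. None of these approaches says how short an interval for tomorrow's ES can be if it must keep its coverage whatever the volatility function is.

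In this paper we answer that question. We keep the structure $\epsilon_t=\sigma_t\eta_t$ and the average coverage criterion of \citet{heinemann2018}. The returns are stationary and ergodic. The innovations are i.i.d.\ with mean zero, unit variance and bounded fourth moment, and their law $F$ lies in a weakly closed class $\K$ chosen by the researcher. No smoothness, moment or mixing condition is placed on the volatility. There are three main findings.

First, the cost of dropping the volatility model can be computed exactly. For continuous $F$ and all but countably many confidence levels, the best upper and lower bounds converge to fixed multiples of the true ES. One pair of bounds, valid at every sample size, attains these multiples at all such models simultaneously. The multiples equal one at all levels if and only if $F$ is not a nontrivial scale mixture of a member of $\K$. If $\K$ is restricted by the moment conditions alone, this fails for the normal and Student-$t$ laws and for a broad class of skewed densities.

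Second, one additional number makes shrinking intervals possible. If $\EE|\eta_t|$ is known, an explicit interval is valid for every volatility function, and its relative length is $O_p(n^{-1/4})$ when a working model satisfying the conditions of \citet{heinemann2018} is correct. For smooth densities, no valid interval has a better rate at any model, even if $F$ is known completely.

Third, with Student-$t$ innovations the difficulty persists under much weaker requirements. A GARCH($1,1$) process cannot be distinguished from a family of conditionally normal processes whose volatility also depends on the signs of the last $\lceil3\log_2n\rceil$ returns. No specification test therefore protects the bootstrap interval. Moreover, if the degrees of freedom are only known to lie in an interval, a procedure that shrinks at every model has coverage tending to zero, along a subsequence, at some fixed model.

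The closest earlier results concern independent data. \citet{barber2020} and \citet{lee2021} show that distribution-free intervals for a regression function need not shrink, because a sufficiently irregular function imitates noise. Our lower bounds adapt their device of drawing that function at random. The rate $n^{-1/4}$ is known for confidence balls under Gaussian errors of known variance \citep{li1989}, and \citet{baraud2004} shows that small balls require knowledge of this variance. \citet{armstrong2022} obtain average coverage from estimated moments of latent effects. \citet{ignatiadis2022} optimize over all mixing laws compatible with an empirical distribution, as our first algorithm does. For time series, conformal intervals rely on exchangeability or mixing \citep{chernozhukov2018}, or control a long-run frequency using observed errors \citep{gibbs2021}. Here the target is never observed, and coverage on the next day is obtained from stationarity alone. For this purpose our second algorithm uses a sum of restarted supermartingales, a statistic borrowed from change detection \citep{shiryaev1963,roberts1966,shin2024}.

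Section \ref{sec:model} sets out the model. Section \ref{sec:limits} contains the lower bounds, and Section \ref{sec:intervals} constructs intervals that attain them. Section \ref{sec:num} evaluates the limits in the simulation design of \citet{heinemann2018}, and Section \ref{sec:concl} summarizes. The longer proofs are in the Appendix.

\section{Model}\label{sec:model}

The log-returns satisfy
\begin{equation}\label{eq:model}
\epsilon_t=\sigma_t\eta_t,\qquad \sigma_t=\sigma(\epsilon_{t-1},\epsilon_{t-2},\dots),\qquad t\in\Z,
\end{equation}
where $\sigma:\R^\infty\to(0,\infty)$ is an unknown measurable function. Let $\mathcal F_t$ be generated by $\{\epsilon_u:u\le t\}$. For a constant $L\geq1$, let $\K_L$ be the set of laws with mean zero, unit variance and fourth moment at most $L$. This set is weakly compact. We fix a weakly closed subset $\K\subset\K_L$, which expresses what is known about the innovations.

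\begin{assumption}{(Returns)}\label{as:1}
The process $\{\epsilon_t\}$ satisfies \eqref{eq:model} and is strictly stationary and ergodic.
\end{assumption}

\begin{assumption}{(Innovations)}\label{as:2}
Each $\eta_t$ has law $F\in\K$ and is independent of $\mathcal F_{t-1}$.
\end{assumption}

A \emph{model} is a process satisfying both assumptions, and $\mathcal P(\K)$ is the set of all models. Examples of $\K$ are $\K_L$ itself, a single law, a closed family of normalized Student-$t$ laws, and
\[
\K_{L,a}=\{F\in\K_L:\EE|\eta_t|\le a\},\qquad L^{-1/2}\le a\le1 .
\]
We have $\K_{L,1}=\K_L$. For $a=\sqrt{2/\pi}$ the class contains all normal scale mixtures in $\K_L$.

Fix $\alpha\in(0,1)$. The conditional ES of $\epsilon_{n+1}$ given $\mathcal F_n$ is
\[
\ES=\mu_\alpha(F)\,\sigma_{n+1},\qquad \mu_\alpha(F)=-\frac1\alpha\int_0^\alpha F^{-1}(u)\,du .
\]
The functional $\mu_\alpha$ is $1/\alpha$-Lipschitz in the Wasserstein distance $\int|F-G|$. It is positive and weakly continuous on $\K_L$.

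An interval $C_n=C_n(\epsilon_1,\dots,\epsilon_n)\subset(0,\infty)$, which may also use independent random draws, is \emph{valid at level} $\gamma\in(0,1)$ if
\begin{equation}\label{eq:valid}
\PP[\ES\notin C_n]\le\gamma\qquad\text{for every model in }\mathcal P(\K).
\end{equation}
The probability is taken over the sample and the target together. An upper or lower bound is valid if the corresponding one-sided interval is valid. We measure length on the relative scale $|C_n|=\log(\sup C_n/\inf C_n)$, with $|\emptyset|=0$.

The results are expressed through scale mixtures. A \emph{pair} $(\pi,H)$ consists of a law $\pi$ on $(0,\infty)$ and a law $H\in\K$. We write $\pi\circ H$ for the law of $S\zeta$, where $S\sim\pi$ and $\zeta\sim H$ are independent. A pair with $\pi\circ H=F$ is a \emph{factorization} of $F$. The law $F$ is \emph{irreducible} in $\K$ if $S=1$ almost surely in every factorization. Since $\EE S^2=1$ in a factorization, any other $S$ is nondegenerate. Define the \emph{multipliers}
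\begin{align*}
\overline M_\gamma(F)&=\sup\big\{x:\ \pi[S\mu_\alpha(H)\ge x\mu_\alpha(F)]\ge\gamma\text{ for some factorization of }F\big\},\\
\underline M_\gamma(F)&=\inf\big\{x:\ \pi[S\mu_\alpha(H)\le x\mu_\alpha(F)]\ge\gamma\text{ for some factorization of }F\big\}.
\end{align*}
The trivial factorization gives $\underline M_\gamma\le1\le\overline M_\gamma$. Both multipliers are monotone in $\gamma$, and hence continuous outside a countable set.

Call a density $f$ \emph{power-unimodal} if, for some $c\ge0$, the function $|x|^{-c}f(x)$ is nonincreasing in $|x|$ on each half-line. This is the generalized unimodality of \citet{olshen1970}. It holds for every positive, continuously differentiable density with eventually monotone tails, because $xf'(x)/f(x)$ is then bounded above.

\begin{proposition}\textit{(Factorizations)}\label{prop:fact}
\begin{enumerate}[(i)]
\item For every $\K$ and $F\in\K$ we have $\overline M_\gamma(F)\le\mu_{\alpha\gamma}(F)/\mu_\alpha(F)$.
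\item If $F\in\K_{L,a}$ has $\EE|\eta_t|=a$, then $F$ is irreducible in $\K_{L,a}$.
\item If $F\in\K_{L,a}$ has $\EE|\eta_t|<a$ and a power-unimodal density, then $F$ has a factorization in $\K_{L,a}$ with continuous $\pi$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:B}.

\section{Limits of Inference}\label{sec:limits}

\subsection{Latent Volatility}

In \eqref{eq:model} the volatility is determined by past returns. We first show that a valid interval must nevertheless cope with volatility that has its own source of randomness. A \emph{latent block} with innovation law $H$ is a random sequence $(v_t,y_t)_{t=1}^M$ such that $v_t>0$, $y_t=v_t\zeta_t$, and $\zeta_t\sim H$ is independent of $(v_1,y_1,\dots,v_{t-1},y_{t-1},v_t)$. A block need not be stationary.

\begin{theorem}\textit{(Latent Volatility)}\label{thm:latent}
Let $C_n$ be valid at level $\gamma$. Every latent block with $M>n$ and innovation law $H\in\K$ satisfies
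\[
\sum_{t=n}^{M-1}\PP\big[\mu_\alpha(H)\,v_{t+1}\notin C_n(y_{t-n+1},\dots,y_t)\big]\le\gamma M .
\]
\end{theorem}

The proof, in Appendix \ref{app:A}, uses the signs of past returns as a source of random numbers. The signs are observable and do not depend on the volatility. Only models that have finitely many lags and are finitely dependent enter the argument.

\subsection{Lower Bounds}

Let $Q_\pi(w)=\sup_y\pi[y\le\log S\le y+w]$. As $w\downarrow0$, $Q_\pi(w)$ decreases to the mass of the largest atom of $\pi$.

\begin{theorem}\textit{(Unavoidable Width)}\label{thm:lower}
Consider any model in $\mathcal P(\K)$ with innovation law $F$, and any $n$.
\begin{enumerate}[(i)]
\item If $C_n$ is valid at level $\gamma$, then every factorization $(\pi,H)$ of $F$ and every $w\ge0$ satisfy
\[
\big(1-Q_\pi(w)\big)\,\PP\big[|C_n|\le w\big]\le\gamma .
\]
\item Let the upper bound $\overline B_n$ and the lower bound $\underline B_n$ each be valid at level $\gamma$, and let $\gamma<\gamma'<1$. For $x<\overline M_{\gamma'}(F)$ and $z>\underline M_{\gamma'}(F)$,
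\[
\PP\big[\overline B_n<x\,\ES\big]\le\gamma/\gamma',\qquad \PP\big[\underline B_n>z\,\ES\big]\le\gamma/\gamma' .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take a factorization $(\pi,H)$. For $t\geq1$, generate the innovations as $\eta_t=S_t\zeta_t$ from independent draws $S_t\sim\pi$ and $\zeta_t\sim H$. The law of the returns is unchanged, and $(\sigma_tS_t,\epsilon_t)_{t=1}^M$ is a latent block with innovation law $H$. By stationarity all terms of the sum in Theorem \ref{thm:latent} are equal. Letting $M\to\infty$ gives
\begin{equation}\label{eq:key}
\PP\big[\sigma_{n+1}S\mu_\alpha(H)\notin C_n\big]\le\gamma,
\end{equation}
where $S\sim\pi$ is independent of $(\sigma_{n+1},C_n)$. On $\{|C_n|\le w\}$, the conditional probability of the event in \eqref{eq:key} given $(\sigma_{n+1},C_n)$ is at least $1-Q_\pi(w)$. This proves (i).

For (ii), choose a factorization with $\pi[S\mu_\alpha(H)\ge x\mu_\alpha(F)]\ge\gamma'$ and take $C_n=(0,\overline B_n]$. On $\{\overline B_n<x\ES\}$ the same conditional probability is at least $\gamma'$. The lower bound is treated in the same way.
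\end{proof}

If $\gamma$ is a continuity point of the multipliers, it follows that no valid upper bound lies below $(\overline M_\gamma(F)-\varepsilon)\ES$ with probability tending to one, for any $\varepsilon>0$. This holds even for a bound designed for one particular model.

Theorem \ref{thm:lower} places no restriction on length when $F$ is irreducible. In that case a rate bound applies to smooth densities. Write $f_x(y)=e^{-x}f(e^{-x}y)$.

\begin{assumption}{(Smooth density)}\label{as:smooth}
$F$ has a positive, twice continuously differentiable density $f$, and $\sup_{|x|\le x_0}\int(\partial_x^2f_x)^2/f<\infty$ for some $x_0>0$.
\end{assumption}

The normal law satisfies this whenever $e^{2x_0}<2$. For Student-$t$ laws the ratio $\partial_x^2f_x/f$ is bounded.

\begin{theorem}\textit{(Rate Bound)}\label{thm:rate}
Under Assumption \ref{as:smooth} there is a constant $K_F$ with the following property. If $C_n$ is valid at level $\gamma$ for $\K=\{F\}$, then at every model with innovation law $F$,
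\[
\PP\big[|C_n|\le c\,n^{-1/4}\big]\le\gamma+K_F\sqrt c\qquad\text{for all $n$ and all }c>0 .
\]
\end{theorem}

\begin{proof}
It suffices to treat $c\le\min\{1/2,x_0^2\}$. Put $x=\sqrt c\,n^{-1/4}$ and $M=n\lceil1/c\rceil$. Draw $(y_t)_{t\le0}$ from the model and continue for $1\le t\le M$ with
\[
v_t=\sigma(y_{t-1},y_{t-2},\dots)\,e^{xV_t},\qquad y_t=v_t\eta_t,
\]
where the $V_t$ are independent and uniform on $[-1,1]$. This is a latent block.

The density of $e^{xV_t}\eta_t$ is $\bar f=\EE f_{xV_t}$. Since $\EE V_t=0$, Taylor's formula gives
\[
\bar f-f=x^2\,\EE\Big[V_t^2\int_0^1(1-u)\,\partial_z^2f_z\big|_{z=uxV_t}\,du\Big].
\]
By Jensen's inequality, $\int(\bar f-f)^2/f\le Kx^4$ with $K$ depending only on $F$. By the chain rule, the Kullback--Leibler divergence of $(y_1,\dots,y_M)$ from the returns of the model is at most $MKx^4\le2Kc$. Their total variation distance is therefore at most $\sqrt{Kc}$.

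Given the returns up to day $t$, an interval with $|C_n|\le cn^{-1/4}$ contains $\mu_\alpha(F)v_{t+1}$ with probability at most $cn^{-1/4}/(2x)=\sqrt c/2$. Since $(M-n)/M\ge1-c$, Theorem \ref{thm:latent} yields
\[
(1-c)\big(1-\sqrt c/2\big)\Big(\PP\big[|C_n|\le cn^{-1/4}\big]-\sqrt{Kc}\Big)\le\gamma .\qedhere
\]
\end{proof}

\subsection{Weaker Coverage Requirements}

One may ask whether \eqref{eq:valid} simply demands too much. The next two results weaken it in different directions. The first admits only GARCH models multiplied by a short-memory factor.

\begin{proposition}\textit{(Specification Tests)}\label{prop:garch}
Let $\PP_0$ be a GARCH($1,1$) model with $\omega_0>0$, $\alpha_0,\beta_0\geq0$, $\alpha_0+\beta_0<1$ and normalized Student-$t$ innovations with $\nu>4$ degrees of freedom. Let $|C_n|\to0$ in $\PP_0$-probability, and let $A_n$ be any events determined by $\epsilon_1,\dots,\epsilon_n$. Put $K=\lceil3\log_2n\rceil$. There are positive functions $\varphi_n$ and stationary ergodic models $\PP_n$ of the form
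\[
\epsilon_t=s_t\,\varphi_n(\sgn\epsilon_{t-1},\dots,\sgn\epsilon_{t-K})\,Z_t,\qquad s_{t+1}^2=\omega_0+\alpha_0\epsilon_t^2+\beta_0s_t^2,
\]
with standard normal innovations $Z_t$, such that
\[
\PP_n\big[A_n\cap\{\ES\notin C_n\}\big]\ge\PP_0[A_n]-o(1).
\]
\end{proposition}

Let $C_n$ be a bootstrap interval and $A_n$ the event that a battery of specification tests with overall size $5\%$ is passed. Under $\PP_n$, the tests are passed and the interval misses with asymptotic probability at least $95\%$.

The second result drops uniformity over models altogether.

\begin{theorem}\textit{(Pointwise Coverage)}\label{thm:point}
Suppose that $\K$ contains the normalized Student-$t$ laws for a nondegenerate interval of degrees of freedom. If $|C_n|\to0$ in probability at every model in $\mathcal P(\K)$, then some model in $\mathcal P(\K)$ has $\liminf_n\PP[\ES\in C_n]=0$.
\end{theorem}

Both proofs are in Appendix \ref{app:A}.

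\section{Confidence Intervals}\label{sec:intervals}

Both procedures in this section start from a volatility forecast chosen by the researcher. They are valid whatever the forecast is, and its quality affects only their length. Throughout, $n\geq2$, $m=\lceil n/2\rceil$ and $N=n-m$.

\subsection{Bounds with the Optimal Limit}

Let $\hat\sigma_t=\hat\sigma^{(m)}(\epsilon_{t-1},\dots,\epsilon_{t-m})>0$ be a rolling-window forecast. Put $S_t=\sigma_t/\hat\sigma_t$, so that the residuals are $\hat\eta_t=\epsilon_t/\hat\sigma_t=S_t\eta_t$. For distribution functions let $d(G,G')^2=\int(G-G')^2d\Phi$, where $\Phi$ is the standard normal law. Set
\[
\ell=\lceil\log n\rceil,\qquad\mathcal G=\{i/\ell:1\le i\le\ell^2\},\qquad\gamma_n=\gamma-\ell^4/N-1/n .
\]

\begin{algorithm}\textit{(Scale-mixture bounds)}\label{alg:1}
If $\gamma_n\le0$, return $\underline B_n=0$ and $\overline B_n=\infty$. Otherwise proceed as follows.
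\begin{enumerate}
\item For $\ell^2\le j\le N$, compute the empirical distribution $\hat G_j$ of the last $j$ residuals.
\item Call a pair $(\pi,H)$ \emph{plausible} if $d(\pi\circ H,\hat G_j)<2/\sqrt\ell$ for at least one such $j$.
\item With $\min\emptyset=\infty$ and $\max\emptyset=0$, return
\begin{align*}
\overline B_n&=\hat\sigma_{n+1}\min\big\{x\in\mathcal G:\pi[S\mu_\alpha(H)>x]\le\gamma_n\text{ for all plausible pairs}\big\},\\
\underline B_n&=\hat\sigma_{n+1}\max\big\{x\in\mathcal G:\pi[S\mu_\alpha(H)<x]\le\gamma_n\text{ for all plausible pairs}\big\}.
\end{align*}
\end{enumerate}
\end{algorithm}

The bounds are measurable, because the laws at distance less than $2/\sqrt\ell$ from a given set form an open set. Using all window lengths $j$ at once is what removes the need for a mixing condition.

\begin{assumption}{(Consistent forecast)}\label{as:cons}
$\sigma_{n+1}/\hat\sigma_{n+1}\overset{p}{\to}c$ for some constant $c\in(0,\infty)$.
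\end{assumption}

One forecast satisfies this assumption at all models with continuous $F$. \citet{algoet1992} constructs estimates $\hat P_m$, computed from $X_{-m},\dots,X_{-1}$, with the following property: for every stationary ergodic real-valued process, $\hat P_m$ converges weakly, almost surely, to the conditional law of $X_0$ given the infinite past. See also \citet{morvai1996}. Let $s(G)$ be the root $s>0$ of $\int x^2/(x^2+s^2)\,dG=1/2$, and put $s(G)=1$ if there is none. At laws without an atom at zero this functional is scale equivariant and weakly continuous. Hence $s(\hat P_m)\to s(F)\sigma_0$ almost surely. By stationarity, the forecast $s(\hat P_m)$ satisfies Assumption \ref{as:cons} with $c=1/s(F)$. We call it the \emph{universal forecast}.

\begin{theorem}\textit{(Optimal Bounds)}\label{thm:main}
\begin{enumerate}[(i)]
\item For every $n$ and every forecast, $\overline B_n$ and $\underline B_n$ are each valid at level $\gamma$.
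\item Consider a model with continuous $F$ at which Assumption \ref{as:cons} holds. If both multipliers of $F$ are continuous at $\gamma$, then
\[
\overline B_n/\ES\overset{p}{\to}\overline M_\gamma(F),\qquad\underline B_n/\ES\overset{p}{\to}\underline M_\gamma(F).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:A}. With the universal forecast, one procedure thus attains the limits of Theorem \ref{thm:lower}(ii) at all these models. Knowing in advance which model generates the data would not lead to a better limit, as long as validity at the other models is required.

\begin{corollary}\label{cor:dich}
For a model in $\mathcal P(\K)$ with continuous innovation law $F$, the following are equivalent.
\begin{enumerate}[(a)]
\item For every $\gamma\in(0,1)$ there are intervals, valid at level $\gamma$, with $|C_n|\overset{p}{\to}0$ at this model.
\item $F$ is irreducible in $\K$.
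\end{enumerate}
If $F$ has a factorization with continuous $\pi$, the intervals in (a) exist for no $\gamma\in(0,1)$.
\end{corollary}

\begin{proof}
Under (b) both multipliers are identically one. Apply Theorem \ref{thm:main} at level $\gamma/2$ with the universal forecast. If (b) fails, some factorization has $Q_\pi(w)<1$ for some $w>0$, and Theorem \ref{thm:lower}(i) rules out shrinking intervals for $\gamma<1-Q_\pi(w)$. If $\pi$ is continuous, $Q_\pi(w)\to0$ as $w\to0$.
\end{proof}

\subsection{An Interval with the Optimal Rate}

We now take $\K=\K_{L,a}$. By Proposition \ref{prop:fact} and Corollary \ref{cor:dich}, valid intervals can shrink at a power-unimodal law exactly when $\EE|\eta_t|=a$. This covers the case in which $\EE|\eta_t|$, or $F$ itself, is known. It also covers normal innovations within the class of normal scale mixtures. Define
\[
h(x)=x^2-\frac{2|x|}a+1,\qquad D(s)=\min\{(s-1)^2,1\},\qquad\lambda=\min\Big\{\frac1{51L^2},\frac1{5L\sqrt n}\Big\}.
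\]
For every $F\in\K_{L,a}$ and $s>0$ we have $\EE h(s\eta_t)\ge(s-1)^2$. Thus $h(\hat\eta_t)$ is an observable quantity whose conditional mean dominates the squared forecast error.

In this subsection a forecast is any sequence of positive measurable functions $\hat\sigma_t=\hat\sigma_t(\epsilon_1,\dots,\epsilon_{t-1})$, $m<t\le n+1$. For example, one may fit a parametric model to the first $m$ returns and run its recursion forward. As before, $S_t=\sigma_t/\hat\sigma_t$ and $\hat\eta_t=\epsilon_t/\hat\sigma_t$. Put
\[
W_j=\exp\Big(-\lambda\sum_{t=m+1}^{m+j}h(\hat\eta_t)-\frac jn\Big).
\]
For $0\le j\le N$, both $W_j$ and $\hat\sigma_{m+j+1}$ are functions of the first $m+j$ returns.

\begin{algorithm}\textit{(Restart interval)}\label{alg:2}
\begin{enumerate}
\item For $j=0,\dots,N$, evaluate these two functions at the \emph{last} $m+j$ returns of the sample. Call the results $W_j^\circ$ and $\hat\sigma_j^\circ$. Each $\hat\sigma_j^\circ$ is a forecast of $\sigma_{n+1}$.
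\item Form the volatility set
\[
\Sigma_n=\Big\{x>0:\ \sum_{j=0}^NW_j^\circ\,D\big(x/\hat\sigma_j^\circ\big)\le\frac{12}{\gamma\lambda}\Big\}.
\]
\item Let $\hat\mu$ be $\mu_\alpha$ evaluated at the empirical law of $\hat\eta_{m+1},\dots,\hat\eta_n$. Compute
\[
\bar D=\frac2{\lambda N}\max\Big\{\log\frac4{\gamma W_N},0\Big\},\qquad
b_n=\frac1\alpha\Big\{\bar D\Big(\frac1N\sum_{t=m+1}^n\hat\eta_t^2+\frac4\gamma\Big)\Big\}^{1/2}+\frac{16L^{1/4}}{\alpha\gamma\sqrt N}.
\]
\item Return the smallest interval $C_n$ containing $\{\mu x:\ \mu>0,\ |\mu-\hat\mu|\le b_n,\ x\in\Sigma_n\}$.
\end{enumerate}
\end{algorithm}

\begin{assumption}{(Forecast accuracy)}\label{as:acc}
There is a sequence $\rho_n\to0$ with the following property. For every $\varepsilon>0$ there are $K<\infty$ and events $A_n\in\mathcal F_m$ such that, for large $n$, $\PP[A_n]\ge1-\varepsilon$ and $\max_{m<t\le n+1}\EE[(S_t-1)^2\one_{A_n}]\le K\rho_n^2$.
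\end{assumption}

\begin{theorem}\textit{(Optimal Rate)}\label{thm:fast}
Let $\K=\K_{L,a}$.
\begin{enumerate}[(i)]
\item For every $n$ and every forecast, the interval of Algorithm \ref{alg:2} is valid at level $\gamma$.
\item At every model with $\EE|\eta_t|=a$ that satisfies Assumption \ref{as:acc},
\[
\sup_{x\in C_n}\big|x/\ES-1\big|=O_p\big(n^{-1/4}+\rho_n\big).
\]
\item Suppose that the model belongs to a parametric family satisfying the assumptions of Theorem 2 of \citet{heinemann2018}. Then their quasi-maximum-likelihood forecast $\hat\sigma_t=\tilde\sigma_t(\hat\theta_m)$ satisfies Assumption \ref{as:acc} with $\rho_n=n^{-1/2}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:A}. Together with Theorem \ref{thm:rate}, this shows that $n^{-1/4}$ is the optimal order of the length at a correctly specified regular model, when the density is smooth and $\EE|\eta_t|$ is known. Any forecast with $\rho_n=O(n^{-1/4})$ attains the same order.

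\section{Numerical Illustration}\label{sec:num}

The benchmark of \citet{heinemann2018} is a GARCH($1,1$) process with normalized Student-$t$ innovations with six degrees of freedom. Suppose that $\K$ contains this law and the normal law, which is their other design. Then $F$ has the factorization $\eta_t=SZ$ with $S^2=4/\chi_6^2$ and $Z$ standard normal. This factorization and Proposition \ref{prop:fact}(i) give the bounds in Table \ref{tab:1}. They come from the formulas in Appendix \ref{app:B} and involve no simulation.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\hline\hline
$\alpha$ & $\underline M_{0.05}$ at most & $\overline M_{0.05}$ between & Relative bootstrap length\\
\hline
$0.05$ & $0.53$ & $1.45$ and $1.99$ & $0.07$\\
$0.01$ & $0.46$ & $1.26$ and $1.82$ & $0.11$\\
\hline\hline
\end{tabular}
\caption{Bounds on the multipliers of an equal-tailed $90\%$ interval under Student-$t$ innovations with six degrees of freedom. The last column is the average length reported by \citet{heinemann2018} for $n=10{,}000$ and high persistence, divided by the ES at the unconditional standard deviation.}
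\label{tab:1}
\end{table}

For the $5\%$ ES, no valid $95\%$ upper bound stays below $1.45$ times the true value with probability tending to one. In this design the cost of not trusting the volatility model is more than ten times the estimation uncertainty at $n=10{,}000$.

The two designs also behave differently within one class. Take $\K=\K_{L,a}$ with $L\ge6$ and $a=\sqrt{2/\pi}$. Under normal innovations the optimal length is of order $n^{-1/4}$. Under Student-$t$ innovations no valid interval shrinks, at any level.

\section{Conclusion}\label{sec:concl}

For stationary ergodic returns with i.i.d.\ innovations from a known closed class, the conditional ES can be bounded at every sample size without a volatility model. For continuous innovation laws, the limiting accuracy is governed by the scale factorizations of the law, and the volatility dynamics play no role. The reason is that omitted variation in volatility cannot be told apart from a scale-mixture component of the innovations. Fixing the mean absolute innovation removes this ambiguity. The optimal length at a correct regular model with a smooth density is then of order $n^{-1/4}$, compared with $n^{-1/2}$ when the model is trusted.

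The two algorithms are designed to attain these limits and are not tuned for applications. Algorithm \ref{alg:1} is informative only in very large samples, and the constants in Algorithm \ref{alg:2} are conservative. We have not determined the best constant in front of $n^{-1/4}$, nor the optimal rate at a general irreducible law.

\appendix
\section{Appendix}
\subsection{Auxiliary Results and Proofs}\label{app:A}

A \emph{random table} of order $K$ is a function $\varphi$ on $\{-1,0,1\}^K$ whose values are i.i.d.\ and independent of the innovations. We write $\varphi[t]=\varphi(\sgn\eta_{t-1},\dots,\sgn\eta_{t-K})$. Since $\sgn\eta_u=\sgn\epsilon_u$, for a fixed table $\varphi[t]$ is a function of past returns.

\begin{lemma}\label{lem:table}
Let the $\eta_t$ be i.i.d.\ with a law in $\K_L$, and let $p<1$ be the largest of the probabilities of the three signs. For a set of $J$ days, replace the values $\varphi[t]$ by fresh independent draws from the law of a table entry. This changes their joint law with $\{\eta_t\}_{t\in\Z}$ by at most $J^2p^K$ in total variation. The same bound holds when the replacement is made simultaneously for countably many independent tables of order at least $K$.
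\end{lemma}

\begin{proof}
For $u<t$, reveal $\eta_{t-K},\dots,\eta_{t-1}$ in this order. Each must match the sign of an earlier innovation if the strings of days $u$ and $t$ are to coincide. This has probability at most $p^K$. Outside an event of probability $J^2p^K$, all strings of length $K$ are therefore distinct, and so are all longer strings. Given innovations with this property, the values read from the tables are independent draws.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:latent}]
Denote the terms of the sum by $p_n,\dots,p_{M-1}$, and put $p_0=\dots=p_{n-1}=0$. Conditional quantile functions provide positive measurable functions $q_t$ such that the recursion
\begin{equation}\label{eq:rec}
v_t=q_t(V_1,\dots,V_t,y_1,\dots,y_{t-1}),\qquad y_t=v_t\zeta_t,
\end{equation}
reproduces the law of the block. Here the $V_t$ are i.i.d.\ uniform and independent of the $\zeta_t$.

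\emph{Step 1: a stationary process with external randomness.} Fix $\rho\in(0,1)$ and an integer $R$. For $t\in\Z$ let $\eta_t\sim H$, uniform $V_t$ and $I_t\sim\text{Bernoulli}(\rho)$ all be independent. Define the age $a_t=\min\{i\ge0:I_{t-i}=1\}$. If $a_t\ge R$, put $\sigma_t=1$. Otherwise regard day $t$ as day $1+(a_t\bmod M)$ of a block, and compute $\sigma_t$ by \eqref{eq:rec} from the uniforms and the earlier returns of that block. Put $\epsilon_t=\sigma_t\eta_t$.

If $a_{n+1}=i<R$ and $i\bmod M\ge n$, the days $1,\dots,n+1$ lie in one block. Hence
\begin{equation}\label{eq:miss}
\PP\big[\mu_\alpha(H)\sigma_{n+1}\notin C_n\big]\ge\sum_{i=0}^{R-1}\rho(1-\rho)^i\,p_{\,i\bmod M}.
\end{equation}
Moreover, $(\epsilon_1,\dots,\epsilon_n,\sigma_{n+1})$ is a fixed function of $(\eta_t,V_t,I_t)$, $1-R\le t\le n+1$.

\emph{Step 2: removing the external randomness.} Repeat the construction with $(V_t,I_t)=\varphi[t]$, where $\varphi$ is a random table of order $K$ with entries distributed as $(V_0,I_0)$. For every fixed table, $\sigma_t$ is a time-invariant function of the last $R+K$ returns. It is also a time-invariant function of the last $R+K$ innovations. The process is thus stationary and finitely dependent, and it belongs to $\mathcal P(\K)$. Its probability of a miss is at most $\gamma$.

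Average over $\varphi$ and apply Lemma \ref{lem:table}. The right-hand side of \eqref{eq:miss} is then at most $\gamma+(R+n+1)^2p^K$. Let $K\to\infty$, then $R\to\infty$, and then $\rho\to0$. The right-hand side of \eqref{eq:miss} tends to $M^{-1}\sum_ip_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:garch}]
Let $\pi$ be the law of $S=\{(\nu-2)/\chi^2_\nu\}^{1/2}$. Then $\pi\circ\Phi$ is the normalized Student-$t$ law and $\EE S^2=1$. Let $\varphi$ be a random table of order $K$ with entries from $\pi$, driven by the signs of the $Z_t$. Put $r_t=\varphi[t]Z_t$ and $g_t=\alpha_0r_t^2+\beta_0$. Fix $\kappa\in(\alpha_0+\beta_0,1)$ and call a table good if $\EE[g_t|\varphi]\le\kappa$. Since $\EE[r_t^2|\varphi]$ is an average of $2^K$ independent copies of $S^2$, the table is good with probability tending to one.

For a fixed table the sequence $g_t$ is $K$-dependent. Apply H\"older's inequality over the residue classes modulo $K+1$. For a good table this gives
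\[
\EE\big[(g_{t-1}\cdots g_{t-j})^{1/(K+1)}\,\big|\,\varphi\big]\le\kappa^{j/(K+1)} .
\]
Hence $s_t^2=\omega_0\sum_{j\ge0}g_{t-1}\cdots g_{t-j}$ converges, and $\epsilon_t=s_tr_t$ is a stationary ergodic model of the stated form. Let $\Delta$ be the part of the series for $s_1^2$ with $j>n$. Uniformly over good tables,
\[
\PP[\Delta>1/n\,|\,\varphi]\le(n\omega_0)^{1/(K+1)}\,\frac{\kappa^{n/(K+1)}}{1-\kappa^{1/(K+1)}}\to0 .
\]

Compare this model with the truncated version whose recursion starts from $s_1^2-\Delta$. Condition on $\varphi$ and $(Z_t)_{t\le0}$. For given $\epsilon_1,\dots,\epsilon_{t-1}$, the conditional variances of $\epsilon_t$ in the two versions have a ratio between $1$ and $1+\beta_0^{t-1}\Delta/\omega_0$. So the two laws of $(\epsilon_1,\dots,\epsilon_n)$ differ by $O(\Delta)$ in total variation. The two targets, as functions of the returns, differ by a factor $1+O(\Delta)$. The same truncation changes the law of the sample under $\PP_0$ by $o(1)$, since Student-$t$ laws are also Lipschitz in the log-scale with respect to total variation.

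The truncated version depends only on $(\varphi[t],Z_t)$ for $1-n\le t\le n+1$. By Lemma \ref{lem:table}, these table values can be replaced by independent draws from $\pi$ at a cost of $(2n+1)^22^{-K}\to0$. The sample then follows the truncated version of $\PP_0$, and the target contains an independent factor $S\sim\pi$. For each $w>0$, the average of $\PP[A_n\cap\{\ES\notin C_n\}\,|\,\varphi]$ over good tables is therefore at least
\[
\PP_0[A_n]-\PP_0\big[|C_n|>w\big]-Q_\pi(2w)-o(1).
\]
Let $w\to0$ slowly, and choose a good table that does at least as well as the average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
Choose $\nu_0<\nu_1<\cdots$ in the given interval, with a finite limit $\nu_\infty$ in the interval. Let $F_i$ be the normalized Student-$t$ law with $\nu_i$ degrees of freedom. Take independent variables
\[
Y_l=\Big\{\frac{\nu_{l-1}-2}{(\nu_l-2)X_l}\Big\}^{1/2},\qquad X_l\sim\text{Beta}\Big(\frac{\nu_{l-1}}2,\frac{\nu_l-\nu_{l-1}}2\Big),\qquad l\ge1 .
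\]
The product $\prod_{l>i}X_l$ has the law $\text{Beta}(\nu_i/2,(\nu_\infty-\nu_i)/2)$. Hence the law $\pi_i$ of $\prod_{l>i}Y_l$ is continuous, and $F_i=\pi_i\circ F_\infty$ by \eqref{eq:student} below. Choose $w_i>0$ with $Q_{\pi_i}(w_i)\le2^{-i}$.

We use independent random tables $\varphi_l$ of orders $K_1<K_2<\cdots$, with entries distributed as $Y_l$. Suppose that $K_1,\dots,K_i$ have been chosen, where $i\geq0$. For fixed tables, the volatility $\prod_{l\le i}\varphi_l[t]$ and the innovation law $F_i$ define a model $\PP_i\in\mathcal P(\K)$. By hypothesis and dominated convergence there is $n_i>i$ such that $\PP_i[|C_{n_i}|>w_i]$, averaged over the tables, is at most $2^{-i}$. Choose $K_{i+1}$ larger than the previous orders and such that $(n_i+1)^22^{-K_{i+1}}\le2^{-i}$.

Now take innovations with law $F_\infty$ and $\sigma_t=\prod_{l\ge1}\varphi_l[t]$. By Fubini's theorem, for almost all tables this product converges almost surely in $(0,\infty)$. It is a time-invariant function of past signs, so it defines a model in $\mathcal P(\K)$.

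Consider the coverage at sample size $n_i$, averaged over the tables. At a cost of $2^{-i}$, Lemma \ref{lem:table} lets us replace $\varphi_l[t]$ by independent draws for all $l>i$ and $1\le t\le n_i+1$. The sample then follows $\PP_i$, and the target contains an independent factor with law $\pi_i$. The averaged coverage is thus at most $3\cdot2^{-i}$. These bounds are summable, so for almost all tables the coverage tends to zero along $n_i$.
\end{proof}

The next lemma turns a statement about past days into one about the next day.

\begin{lemma}\label{lem:count}
Let $\{T_t\}$ be strictly stationary, let $\mathcal G\subset\R$ have $g$ elements, and let $1\le k\le N$ and $\beta\geq0$. Let $q_t$ be the smallest $x\in\mathcal G$ such that
\[
\#\{u:t-j\le u<t,\ T_u>x\}\le\beta j\qquad\text{for all }k\le j\le N,
\]
with $q_t=\infty$ if there is none. Then $\PP[T_t>q_t]\le\beta+gk/N$.
\end{lemma}

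\begin{proof}
Call $t$ a miss if $T_t>q_t$. We show that the days $1,\dots,N$ always contain at most $\beta N+gk$ misses. Taking expectations then proves the claim.

Let $x_1$ be the smallest value of $q_t$ among these misses, and let $t_1$ be the last miss with $q_t=x_1$. Every miss $u\le t_1$ has $T_u>x_1$. If $t_1>k$, the definition of $q_{t_1}$ with $j=t_1-1$ shows that at most $\beta t_1+1$ misses occur up to $t_1$. If $t_1\le k$, at most $k$ occur. In both cases there are at most $\beta t_1+k$. Repeat the argument on the days $t_1+1,\dots,N$, where every miss has $q_t>x_1$. After at most $g$ rounds no misses remain.
\end{proof}

\begin{lemma}\label{lem:usc}
Let $F\in\K$ be continuous, let $c>0$, and let $G=F(\cdot/c)$. Let $x>\overline M_\gamma(F)$ and $z<\underline M_\gamma(F)$. There is $\delta>0$ such that every pair with $d(\pi\circ H,G)<\delta$ satisfies
\[
\pi\big[S\mu_\alpha(H)\ge xc\mu_\alpha(F)\big]\le\gamma-\delta,\qquad\pi\big[S\mu_\alpha(H)\le zc\mu_\alpha(F)\big]\le\gamma-\delta .
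\]
\end{lemma}

\begin{proof}
Suppose that the first inequality fails for pairs $(\pi_i,H_i)$ and $\delta=1/i$. Then $\pi_i\circ H_i\to G$ weakly. By the Paley--Zygmund inequality, every law in $\K_L$ gives mass at least $1/(4L)$ to $\{\zeta^2\ge1/2\}$. The $\pi_i$ are therefore tight on $[0,\infty)$. Along a subsequence, $\pi_i\to\pi$ and $H_i\to H\in\K$, and then $\pi\circ H=G$. Since $G$ is continuous, $\pi$ has no atom at zero. So $S/c$ and $H$ form a factorization of $F$.

We have $\mu_\alpha(H_i)\to\mu_\alpha(H)$. The portmanteau theorem for closed sets gives $\pi[(S/c)\mu_\alpha(H)\ge x\mu_\alpha(F)]\ge\gamma$. This contradicts $x>\overline M_\gamma(F)$. The second inequality follows in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\gamma_n>0$, which implies $N>\ell^2$. Let $\pi_j$ be the empirical law of $S_{n-j+1},\dots,S_n$. Then
\[
j\big(\hat G_j-\pi_j\circ F\big)=\sum_{t=n-j+1}^n\big(\one\{\hat\eta_t\le\cdot\}-F(\cdot/S_t)\big)
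\]
is a sum of $j$ martingale differences of norm at most one in the Hilbert space $L^2(\Phi)$. By \citet[Theorem 3.5]{pinelis1994}, the norm of such a sum is at least $r$ with probability at most $2e^{-r^2/(2j)}$. For $r=2j/\sqrt\ell$ and $j\ge\ell^2$ this is at most $2/n^2$. Hence the event
\[
E_n=\big\{d(\hat G_j,\pi_j\circ F)<2/\sqrt\ell\text{ for all }\ell^2\le j\le N\big\}
\]
has probability at least $1-1/n$. On $E_n$ all the pairs $(\pi_j,F)$ are plausible.

(i) For fixed $n$, the sequence $T_t=S_t\mu_\alpha(F)$ is stationary, and $\ES=\hat\sigma_{n+1}T_{n+1}$. Apply Lemma \ref{lem:count} with $g=k=\ell^2$ and $\beta=\gamma_n$. On $E_n$ we have $\overline B_n\ge\hat\sigma_{n+1}q_{n+1}$. Therefore
\[
\PP\big[\ES>\overline B_n\big]\le\gamma_n+\ell^4/N+1/n=\gamma .
\]
For $\underline B_n$, apply the lemma to $-T_t$ and $-\mathcal G$.

(ii) Fix $\varepsilon\in(0,c)$. The maximal ergodic inequality and Assumption \ref{as:cons} give
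\begin{equation}\label{eq:hopf}
\PP\Big[\max_{j\le N}\pi_j\big[|S-c|>\varepsilon\big]>\varepsilon\Big]\le\frac1\varepsilon\,\PP\big[|S_{n+1}-c|>\varepsilon\big]\to0 .
\end{equation}
Since $F$ is continuous, it follows that $\max_jd(\pi_j\circ F,G)\overset{p}{\to}0$, where $G=F(\cdot/c)$. Thus, for every $\delta>0$, with probability tending to one all plausible pairs satisfy $d(\pi\circ H,G)<\delta$. Take $x>\overline M_\gamma(F)$. By Lemma \ref{lem:usc} and $\gamma_n\to\gamma$, with probability tending to one
\[
\overline B_n/\hat\sigma_{n+1}\le xc\mu_\alpha(F)+1/\ell .
\]

Now take $0<x<\overline M_\gamma(F)$. By continuity at $\gamma$, there are $\gamma'>\gamma$ and a factorization $(\pi,H)$ with $\pi[S\mu_\alpha(H)\ge x\mu_\alpha(F)]\ge\gamma'$. Let $\pi^*$ be the law of the product of independent draws from $\pi_N$ and $\pi$. Then $\pi^*\circ H=\pi_N\circ F$, so $(\pi^*,H)$ is plausible on $E_n$. By \eqref{eq:hopf}, with probability tending to one
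\[
\pi^*\big[S\mu_\alpha(H)\ge x(c-\varepsilon)\mu_\alpha(F)\big]\ge(1-\varepsilon)\gamma' .
\]
For small $\varepsilon$ this exceeds $\gamma$, and then $\overline B_n/\hat\sigma_{n+1}\ge x(c-\varepsilon)\mu_\alpha(F)$. Since $\ES/\hat\sigma_{n+1}\overset{p}{\to}c\mu_\alpha(F)$, the first limit follows. The second is obtained by reversing the inequalities.
\end{proof}

\begin{lemma}\label{lem:exp}
For all $F\in\K_{L,a}$ and $s>0$ we have $\EE\exp\{-\lambda h(s\eta_t)-1/n\}\le\exp\{-\lambda D(s)/2\}$.
\end{lemma}

\begin{proof}
Since $L^{-1/2}\le a\le1$, we have $-L\le h(x)\le\max\{x^2,1\}$. Hence $\lambda h\ge-1$ and $h(x)^2\le x^4+L^2$. The inequality $e^{-y}\le1-y+y^2$, valid for $y\ge-1$, gives
\[
\EE e^{-\lambda h(s\eta_t)}\le1-\lambda(s-1)^2+\lambda^2(Ls^4+L^2).
\]
If $s\le2$, the last term is at most $17L^2\lambda^2\le1/n$. If $s>2$ and $s^2\le1/(8L\lambda)$, then $\lambda^2Ls^4\le\lambda s^2/8\le\lambda(s-1)^2/2$. In both cases the right-hand side is at most $1-\lambda D(s)/2+1/n$, which proves the claim.

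If $s^2>1/(8L\lambda)$, use $h(x)\ge x^2/2-2L$, and $e^{-y}\le1-y+y^2/2$ for $y\ge0$. This gives
\[
\EE e^{-\lambda h(s\eta_t)}\le e^{2L\lambda}\,\EE e^{-\eta_t^2/(16L)}\le e^{2L\lambda}\Big(1-\frac1{16L}+\frac1{512L}\Big)\le e^{2L\lambda-1/(17L)}\le e^{-\lambda},
\]
because $\lambda\le1/(51L^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
(i) The ratio $S_t$ is $\mathcal F_{t-1}$-measurable. By Lemma \ref{lem:exp}, for $0\le j\le N$,
\begin{equation}\label{eq:super}
\EE[W_{j+1}|\mathcal F_{m+j}]\le W_j\,e^{-\lambda D(S_{m+j+1})/2}\le W_j\Big(1-\frac\lambda3D(S_{m+j+1})\Big).
\end{equation}
Take expectations and sum over $j$. Since $W_0=1$, this gives $\sum_{j=0}^N\EE[W_jD(S_{m+j+1})]\le3/\lambda$. By stationarity, $(W_j^\circ,\sigma_{n+1}/\hat\sigma_j^\circ)$ has the law of $(W_j,S_{m+j+1})$ for each $j$. Therefore
\[
\EE\sum_{j=0}^NW_j^\circ D\big(\sigma_{n+1}/\hat\sigma_j^\circ\big)\le\frac3\lambda ,
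\]
and Markov's inequality yields $\PP[\sigma_{n+1}\notin\Sigma_n]\le\gamma/4$.

Let $\mathbb F_N$ be the empirical law of $\eta_{m+1},\dots,\eta_n$. Sums over $t$ now run from $m+1$ to $n$. By \eqref{eq:super}, $W_N\exp\{\frac\lambda2\sum_tD(S_t)\}$ has mean at most one. Also,
\[
\EE\int|\mathbb F_N-F|\le\frac1{\sqrt N}\int\sqrt{F(1-F)}\le\frac2{\sqrt N}\int_0^\infty\min\Big\{1,\frac{\sqrt L}{x^2}\Big\}dx=\frac{4L^{1/4}}{\sqrt N}.
\]
By Markov's inequality, each of the following fails with probability at most $\gamma/4$:
\[
\frac1N\sum_tD(S_t)\le\bar D,\qquad\frac1N\sum_t\eta_t^2\le\frac4\gamma,\qquad\int|\mathbb F_N-F|\le\frac{16L^{1/4}}{\gamma\sqrt N}.
\]
Moreover,
\[
|\hat\eta_t-\eta_t|=\frac{|S_t-1|}{\max\{S_t,1\}}\max\{|\hat\eta_t|,|\eta_t|\}\le\sqrt{D(S_t)}\,\sqrt{\hat\eta_t^2+\eta_t^2},
\]
and the Lipschitz property of $\mu_\alpha$ gives
\begin{equation}\label{eq:mu}
\alpha\,|\hat\mu-\mu_\alpha(F)|\le\frac1N\sum_t|\hat\eta_t-\eta_t|+\int|\mathbb F_N-F| .
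\end{equation}
By the Cauchy--Schwarz inequality, $|\hat\mu-\mu_\alpha(F)|\le b_n$ with probability at least $1-3\gamma/4$. This proves (i).

(ii) Put $w=n^{-1/4}+\rho_n$. Fix $\varepsilon>0$ and take $A_n$ from Assumption \ref{as:acc}. Write
\[
h(\hat\eta_t)=(S_t-1)^2\eta_t^2+2(S_t-1)\Big(\eta_t^2-\frac{|\eta_t|}a\Big)+h(\eta_t).
\]
We have $\EE|\eta_t|=a$ and $A_n\in\mathcal F_m$. After multiplication by $\one_{A_n}$, the last two terms are therefore martingale differences with bounded variance. Hence, for a constant $K'$ and all $j\le N$,
\begin{equation}\label{eq:sumh}
\EE\Big[\one_{A_n}\Big|\sum_{t=m+1}^{m+j}h(\hat\eta_t)\Big|\Big]\le K'\big(j\rho_n^2+\sqrt j\big).
\end{equation}
Since $\lambda$ is of exact order $n^{-1/2}$, this gives $\bar D=O_p(w^2)$. Assumption \ref{as:acc} also gives $N^{-1}\sum_t\hat\eta_t^2=O_p(1)$ and $N^{-1}\sum_t|\hat\eta_t-\eta_t|=O_p(\rho_n)$. Together with \eqref{eq:mu}, we obtain $b_n+|\hat\mu-\mu_\alpha(F)|=O_p(w)$.

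It remains to bound $\Sigma_n$. Let $J=\lfloor\min\{N,\sqrt n/w^2\}\rfloor$, which is of exact order $\sqrt n/w^2$. For $j\le J$ the quantity $\lambda(j\rho_n^2+\sqrt j)$ is bounded. Call $j$ good if $W_j^\circ\ge e^{-R}$ and $|\sigma_{n+1}/\hat\sigma_j^\circ-1|\le Rw$. By \eqref{eq:sumh}, Assumption \ref{as:acc} and stationarity, we can choose the constant $R$ so that each $j\le J$ is good with probability at least $1-2\varepsilon$. With probability at least $1-4\varepsilon$, at least half of these $j$ are good.

Suppose that this happens and that $|x/\sigma_{n+1}-1|\ge R'w$, where $R'\ge4R$ is a constant. For large $n$, every good $j$ has $D(x/\hat\sigma_j^\circ)\ge(R'w/4)^2$. The sum defining $\Sigma_n$ is then at least $e^{-R}R'^2Jw^2/32$. This exceeds $12/(\gamma\lambda)$ if $R'$ is large enough, and then $x\notin\Sigma_n$. This proves (ii).

(iii) We use the notation of \citet{heinemann2018}. Their Theorem 2 gives $\hat\theta_m-\theta_0=O_p(n^{-1/2})$. Their Assumptions 3 and 4 give $\sigma_t(\theta)>\underline\omega>0$ and $|\tilde\sigma_t(\theta)-\sigma_t(\theta)|\le C_1\rho^t$, where $\rho<1$ and $C_1$ is $\mathcal F_0$-measurable. By their Assumption 9, both suprema in
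\[
X_t=\sup_\theta\frac{\sigma_t(\theta_0)}{\sigma_t(\theta)}\Big(1+\sup_\theta\Big\|\frac{\partial\log\sigma_t(\theta)}{\partial\theta}\Big\|\Big)
\]
have finite fourth moments when taken over a small ball around $\theta_0$. Hence $\EE X_t^2<\infty$. Let $A_n=\{\|\hat\theta_m-\theta_0\|\le Rn^{-1/2},\ C_1\le R\}$ with $R$ large. On $A_n$ we have $\sigma_t(\hat\theta_m)/\tilde\sigma_t(\hat\theta_m)=1+O(\rho^m)$ uniformly in $t>m$. The mean value theorem then gives $|S_t-1|\le2Rn^{-1/2}X_t$ on $A_n$ for large $n$.
\end{proof}

\subsection{Derivation of Analytical Expressions}\label{app:B}

\begin{proof}[Proof of Proposition \ref{prop:fact}]
(i) On an atomless probability space, $\mu_\beta(F)$ is the maximum of $\EE[-\eta|A]$ over events $A$ of probability $\beta$. Let $\eta=S\zeta$ be a factorization with $\pi[S\mu_\alpha(H)\ge x\mu_\alpha(F)]\ge\gamma$. Realize $S$ and $\zeta$ on the two factors of a product of atomless spaces. In the first, choose an event $A_1$ of probability $\gamma$ on which $S\mu_\alpha(H)\ge x\mu_\alpha(F)$. In the second, choose an event $A_2$ of probability $\alpha$ with $\EE[-\zeta|A_2]=\mu_\alpha(H)$. Then
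\[
\mu_{\alpha\gamma}(F)\ge\EE[-S\zeta|A_1\cap A_2]=\EE[S|A_1]\,\mu_\alpha(H)\ge x\mu_\alpha(F).
\]

(ii) In a factorization, $a=\EE S\;\EE|\zeta|\le a\,\EE S$ and $\EE S^2=1$. Hence $S=1$ almost surely.

(iii) Let $0<\varepsilon\le1/(1+c)$. At the point $\sgn(x)|x|^{1/\varepsilon}$, the variable $\sgn(\eta)|\eta|^{1/\varepsilon}$ has density $\varepsilon|x|^{1-1/\varepsilon}f(x)$. It is thus unimodal about zero. By Khinchine's theorem it is distributed as the product of a uniform variable $U$ on $(0,1)$ and an independent variable. Consequently $\eta\overset{d}{=}S\zeta$ with $S=\sqrt{1+2\varepsilon}\,U^\varepsilon$ and $\zeta$ independent of $S$.

Since $\EE S^2=1$, we have $\EE\zeta=0$, $\EE\zeta^2=1$ and $\EE\zeta^4=\EE\eta^4/\EE S^4\le L$. Finally, $\EE|\zeta|=(1+\varepsilon)(1+2\varepsilon)^{-1/2}\,\EE|\eta|$, which is at most $a$ for small $\varepsilon$.
\end{proof}

A normalized Student-$t$ variable can be written as $\eta_{(\nu)}=Z\{(\nu-2)/\chi_\nu^2\}^{1/2}$. For $\nu'>\nu$ we have $\chi_\nu^2\overset{d}{=}X\chi_{\nu'}^2$, with an independent $X\sim\text{Beta}(\nu/2,(\nu'-\nu)/2)$. Therefore
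\begin{equation}\label{eq:student}
\eta_{(\nu)}\overset{d}{=}\Big\{\frac{\nu-2}{(\nu'-2)X}\Big\}^{1/2}\eta_{(\nu')} .
\end{equation}
Let $F$ be the law of $\eta_{(\nu)}$, and let $\chi^2_{\nu,u}$ denote the $u$-quantile of $\chi^2_\nu$. If $\K$ contains the normal law, the factorization through $Z$ gives
\[
\overline M_\gamma(F)\ge\frac{\mu_\alpha(\Phi)}{\mu_\alpha(F)}\Big(\frac{\nu-2}{\chi^2_{\nu,\gamma}}\Big)^{1/2},\qquad
\underline M_\gamma(F)\le\frac{\mu_\alpha(\Phi)}{\mu_\alpha(F)}\Big(\frac{\nu-2}{\chi^2_{\nu,1-\gamma}}\Big)^{1/2}.
\]
Table \ref{tab:1} uses $\chi^2_{6,0.05}\approx1.635$ and $\chi^2_{6,0.95}\approx12.592$. The closed forms in the appendix of \citet{heinemann2018} give $\mu_\beta(\Phi)\approx2.063$ and $2.665$ for $\beta=0.05$ and $0.01$. For $\nu=6$ they give $\mu_\beta(F)\approx2.213$, $3.293$, $4.39$ and $5.96$ for $\beta=0.05$, $0.01$, $0.0025$ and $0.0005$. The unconditional standard deviation in their design is $20/\sqrt{252}$.

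\begin{thebibliography}{99}

\bibitem[Algoet(1992)]{algoet1992}
Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. \emph{Annals of Probability} 20, 901--941.

\bibitem[Armstrong et~al.(2022)]{armstrong2022}
Armstrong, T.~B., M.~Koles\'ar, and M.~Plagborg-M{\o}ller (2022). Robust empirical Bayes confidence intervals. \emph{Econometrica} 90, 2567--2602.

\bibitem[Baraud(2004)]{baraud2004}
Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Annals of Statistics} 32, 528--551.

\bibitem[Barber(2020)]{barber2020}
Barber, R.~F. (2020). Is distribution-free inference possible for binary regression? \emph{Electronic Journal of Statistics} 14, 3487--3524.

\bibitem[Barrieu and Scandolo(2015)]{barrieu2015}
Barrieu, P. and G.~Scandolo (2015). Assessing financial model risk. \emph{European Journal of Operational Research} 242, 546--556.

\bibitem[Beutner et~al.(2024)]{beutner2024}
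Beutner, E., A.~Heinemann, and S.~Smeekes (2024). A residual bootstrap for conditional Value-at-Risk. \emph{Journal of Econometrics} 238, 105554. arXiv:1808.09125.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
Chernozhukov, V., K.~W\"uthrich, and Y.~Zhu (2018). Exact and robust conformal inference methods for predictive machine learning with dependent data. \emph{Proceedings of the 31st Conference on Learning Theory}, 732--749.

\bibitem[Dan\'ielsson et~al.(2016)]{danielsson2016}
Dan\'ielsson, J., K.~R. James, M.~Valenzuela, and I.~Zer (2016). Model risk of risk models. \emph{Journal of Financial Stability} 23, 79--91.

\bibitem[Deng et~al.(2026)]{deng2026}
Deng, R., G.~Shen, and N.~H. Chan (2026). Nonparametric GARCH: An iterated neural estimator. arXiv:2611.04157.

\bibitem[Francq and Zako\"ian(2015)]{francq2015}
Francq, C. and J.-M. Zako\"ian (2015). Risk-parameter estimation in volatility models. \emph{Journal of Econometrics} 184, 158--173.

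\bibitem[Gao and Song(2008)]{gao2008}
Gao, F. and F.~Song (2008). Estimation risk in GARCH VaR and ES estimates. \emph{Econometric Theory} 24, 1404--1424.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021}
Gibbs, I. and E.~Cand\`es (2021). Adaptive conformal inference under distribution shift. \emph{Advances in Neural Information Processing Systems} 34.

\bibitem[Heinemann and Telg(2018)]{heinemann2018}
Heinemann, A. and S.~Telg (2018). A residual bootstrap for conditional Expected Shortfall. arXiv:1811.11557.

\bibitem[Ignatiadis and Wager(2022)]{ignatiadis2022}
Ignatiadis, N. and S.~Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{Journal of the American Statistical Association} 117, 1149--1166.

\bibitem[Kerkhof et~al.(2010)]{kerkhof2010}
Kerkhof, J., B.~Melenberg, and H.~Schumacher (2010). Model risk and capital reserves. \emph{Journal of Banking and Finance} 34, 267--279.

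\bibitem[Lee and Barber(2021)]{lee2021}
Lee, Y. and R.~F. Barber (2021). Distribution-free inference for regression: discrete, continuous, and in between. \emph{Advances in Neural Information Processing Systems} 34.

\bibitem[Li(1989)]{li1989}
Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Annals of Statistics} 17, 1001--1008.

\bibitem[Martins-Filho et~al.(2018)]{martins2018}
Martins-Filho, C., F.~Yao, and M.~Torero (2018). Nonparametric estimation of conditional Value-at-Risk and Expected Shortfall based on extreme value theory. \emph{Econometric Theory} 34, 23--67.

\bibitem[Morvai et~al.(1996)]{morvai1996}
Morvai, G., S.~Yakowitz, and L.~Gy\"orfi (1996). Nonparametric inference for ergodic, stationary time series. \emph{Annals of Statistics} 24, 370--379.

\bibitem[Olshen and Savage(1970)]{olshen1970}
Olshen, R.~A. and L.~J. Savage (1970). A generalized unimodality. \emph{Journal of Applied Probability} 7, 21--34.

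\bibitem[Pinelis(1994)]{pinelis1994}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability} 22, 1679--1706.

\bibitem[Roberts(1966)]{roberts1966}
Roberts, S.~W. (1966). A comparison of some control chart procedures. \emph{Technometrics} 8, 411--430.

\bibitem[Shin et~al.(2024)]{shin2024}
Shin, J., A.~Ramdas, and A.~Rinaldo (2024). E-detectors: a nonparametric framework for sequential change detection. \emph{New England Journal of Statistics in Data Science} 2, 229--260.

\bibitem[Shiryaev(1963)]{shiryaev1963}
Shiryaev, A.~N. (1963). On optimum methods in quickest detection problems. \emph{Theory of Probability and Its Applications} 8, 22--46.

\bibitem[Wang and Yu(2026)]{wang2026}
Wang, R. and J.~Yu (2026). E-backtesting Expected Shortfall without Value-at-Risk forecasts under time-series models. arXiv:2610.17681.

\end{thebibliography}
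\end{document}
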